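# Sparse Recovery on Euclidean Jordan Algebras and an Approximate Hurwitz–Radon Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many measurements nuclear norm minimization can save on a Euclidean Jordan algebra of rank $r$ when the measurements are designed optimally. This turns out to be an approximate form of the Hurwitz–Radon problem. The classical theorem says that a linear space of multiples of orthogonal $r\times r$ matrices has dimension $O(\log r)$. We allow a relative error $\varepsilon\le 2/5$ in the Frobenius norm and prove that the largest dimension becomes $r e^{-\Theta(1/\varepsilon^2)}$, up to a constant factor and an additive term $O(\log r)$. For real, complex and quaternion Hermitian matrices, we then consider the largest number of measurements that can be saved while all elements of rank at most $\rho r$ are recovered. For fixed $\rho$, it has order $r^2$ when $0<\rho<\rho_*=0.2763\ldots$ and order exactly $r$ when $\rho_*<\rho<1/2$. Near $\rho=1/2$ the coefficient of $r$ lies between $e^{-C/(1-2\rho)^2}$ and $Ce^{-c/(1-2\rho)}$. Gaussian measurements save nothing above $\rho_*$, and the optimal order is attained by embedding Lorentz algebras. We also obtain a lower bound for real sums of squares formulas.

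**Keywords:** Euclidean Jordan algebra, nuclear norm minimization, s-goodness, Hurwitz–Radon theorem, Lorentz algebra, sums of squares formulas

## 1 Introduction

In *sparse recovery on a Euclidean Jordan algebra* $\mathcal V$ of rank $r$, one observes $b=\mathcal Aw$, where $\mathcal A:\mathcal V\to\mathbb R^m$ is linear and $w$ has rank at most $s$. The usual convex method for finding $w$ is *nuclear norm minimization*:
$$\min\ \|x\|_*\quad\text{s.t.}\quad \mathcal Ax=b. \tag{1}$$
Following Juditsky and Nemirovski [13], $\mathcal A$ is called *s-good* if every such $w$ is the unique solution of (1). Recht, Fazel and Parrilo [22] asked for a Jordan-algebraic theory covering both sparse vectors and low-rank matrices. Kong, Sun, Tao and Xiu [14] supplied one, and proved that s-goodness is equivalent to a null space property. Their conditions read the same in every algebra. It remains to find out when the conditions can be met, and here the algebras differ sharply.

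For $r\times r$ matrices, $O(sr)$ Gaussian measurements suffice [5], and thresholds for Gaussian maps were computed in [21, 23]. These maps stop working well before the uniqueness limit $s<r/2$. Once $s/r$ exceeds a constant $\rho_*=0.2763\ldots$, a typical large symmetric matrix violates the null space property, so a Gaussian map cannot save even one measurement. The analogous constant for vectors is $0.239\ldots$ [9]. For vectors, no design comes close to the limit either. A theorem of McMullen and Shephard [16], read through [7] (see also [19]), shows that at most one measurement can be saved in $\mathbb R^r$ when $s\ge r/3$.

We show that the limit $r/2$ is governed by the Hurwitz–Radon problem. Call $u\in\mathcal V$ a *symmetry* if $u^2$ is the identity element. A map is s-good exactly when every nonzero element of its null space has a multiple at normalized nuclear distance less than $1-2s/r$ from a symmetry. Let $K_p(\mathcal V,\varepsilon)$ be the largest dimension of a subspace with this property, for distance less than $\varepsilon$ in the normalized Schatten $p$-norm. For real matrices and zero error, the Hurwitz–Radon theorem bounds the dimension by $2\log_2r+2$, see [26]. Our main result (Theorem 3.7) states that for Hermitian matrices, $1\le p\le2$ and $0<\varepsilon\le2/5$,
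$$\max\{\lfloor re^{-C/\varepsilon^2}\rfloor,\ \log_2(\varepsilon^2r)\}\ \le\ K_p(\mathcal V,\varepsilon)\ \le\ Cre^{-c/\varepsilon^p}+C\log(2r).$$
For $p=2$ the exponents match, and the logarithmic behavior of the exact problem ends when $\varepsilon$ has order $(\log r)^{-1/2}$. For $p=1$, the case of s-goodness, the decay is exponential but we do not determine the power of $\varepsilon$.

We also show that, for fixed $\varepsilon$, the order of $K_p$ jumps from $r$ to $r^2$ at an explicit value. Consequently the optimal saving has order exactly $r$ for every fixed ratio $s/r$ in $(\rho_*,1/2)$. Products of Lorentz algebras behave differently: if the factors are large enough, they allow a saved fraction of the measurements that is polynomial in $\varepsilon$.

The closest earlier results on approximate anticommutation that we know come from quantum information [6, 20, 27]. They force $k$ generators to act in exponentially large dimension when the errors are below a suitable negative power of $k$. Corollary 3.6 gives the optimal power, $k^{-1/2}$, for root mean square errors in the normalized Frobenius norm. The main theorem needs more, since the dimension of the subspace and the exponential factor must be shown to multiply. For this we combine an encoding argument with an estimate of crossings in the spirit of Bandeira, Boedihardjo and van Handel [3].

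The paper proceeds as follows. Section 2 fixes notation, relates s-goodness to symmetries, and selects a Gaussian measure on an arbitrary subspace. Section 3 proves the bounds on $K_p$ and the application to sums of squares. Section 4 derives the exact and stable recovery results. Section 5 lists what remains open.

## 2 Preliminaries

We refer to [10] for Euclidean Jordan algebras and to [4] for matrix inequalities. The letters $c,C$ denote positive absolute constants, which may change from line to line.

### 2.1 Euclidean Jordan algebras

Let $\mathcal V$ have rank $r$, product $\circ$ and identity $e$. Each $x\in\mathcal V$ has a spectral decomposition $x=\sum_{i=1}^r\lambda_i(x)q_i$, and we put $f(x)=\sum_if(\lambda_i(x))q_i$. This defines $|x|$ and $\operatorname{sgn}x$. We take $\operatorname{sgn}0=1$, so that $\operatorname{sgn}x$ is always a symmetry. Our norms are normalized:
$$\|x\|_p=\Big(\frac1r\sum_i|\lambda_i(x)|^p\Big)^{1/p},\qquad \|x\|_*=r\|x\|_1.$$
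In particular, $\|x\|_p$ is nondecreasing in $p$.

We write $\mathcal H_r(\mathbb F)$ for the Hermitian matrices over the real numbers, complex numbers or quaternions, with $x\circ y=(xy+yx)/2$. A direct sum of such algebras is said to be of *matrix type*. If its rank is $r$, it embeds linearly in $\mathcal H_{2r}(\mathbb C)$ with every eigenvalue repeated twice. In the *Lorentz algebra* $\mathbb L^{d+1}=\mathbb R\times\mathbb R^d$, the eigenvalues of $(t,y)$ are $t\pm|y|$.

For a complex $n\times n$ matrix $B$, let $\tau(B)=\frac1n\operatorname{tr}B$ and $\|B\|_p=\tau((B^*B)^{p/2})^{1/p}$. The operator norm is $\|B\|_\infty$, and $\|B\|_F^2=\operatorname{tr}B^*B$. We use the Lidskii–Mirsky inequality $\frac1n\sum_i|\lambda_i(x)-\lambda_i(y)|^p\le\|x-y\|_p^p$ for ordered eigenvalues of Hermitian matrices, and its analogue for singular values. We also use that a 1-Lipschitz real function is 1-Lipschitz on Hermitian matrices in the norm $\|\cdot\|_F$.

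### 2.2 S-goodness and flat subspaces

**Definition 2.1** *Let $1\le p\le2$ and $0<\varepsilon\le1$. For $h\neq0$ put*
$$\omega_p(h)=\inf_{t>0}\|th-\operatorname{sgn}h\|_p=\inf_{t>0}\big\|t|h|-e\big\|_p.$$
*A subspace of $\mathcal V$ is $(p,\varepsilon)$-flat if $\omega_p(h)<\varepsilon$ for all its nonzero elements. The largest dimension of such a subspace is $K_p(\mathcal V,\varepsilon)$.*

Thus $K_p$ is nondecreasing in $\varepsilon$ and nonincreasing in $p$. Since $\omega_2(h)^2=1-\|h\|_1^2/\|h\|_2^2$, flatness for $p=2$ is the spherical section property used in [8]. For $p=1$ it is s-goodness.

**Proposition 2.2** *Let $1\le s<r/2$. Then $\mathcal A$ is s-good if and only if $\operatorname{Null}(\mathcal A)$ is $(1,1-2s/r)$-flat.*

**Proof.** Let $a_1\ge\dots\ge a_r$ be the absolute eigenvalues of $h$. By [14, Theorems 3.4 and 3.10], $\mathcal A$ is s-good if and only if $\sum_{i\le s}a_i<\sum_{i>s}a_i$ for every nonzero $h\in\operatorname{Null}(\mathcal A)$. For $a>0$,
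$$\sum_i|a_i-a|\ \ge\ \sum_{i\le s}a_i-\sum_{i>s}a_i+(r-2s)a, \tag{2}$$
with equality at $a=a_s$. Hence the null space inequality, which forces $a_s>0$, holds exactly when the left side is less than $(r-2s)a$ for some $a>0$. Divide by $ra$. $\square$

### 2.3 Gaussian elements of a subspace

We need two standard facts.

- *Gaussian Poincaré inequality.* If $g$ is a standard Gaussian vector and $f$ is Lipschitz with values in a Euclidean space, then $\mathbb E|f(g)-\mathbb Ef(g)|^2\le\mathbb E\sum_i|\partial_if(g)|^2$.
- *Milman's theorem* [17, Chapter 2]. Let $f$ be 1-Lipschitz on the unit sphere of $\mathbb R^N$, with mean $\mathbb Ef$, and let $0<\delta\le1$. Then $f\le\mathbb Ef+\delta$ on the unit sphere of some subspace of dimension $\lfloor c\delta^2N/\log(2/\delta)\rfloor$.

Flatness for $p=1$ does not control the Frobenius norm, so an orthonormal basis of the subspace is not suitable for our purposes. The next lemma provides a substitute. It is a version, for the Jordan product, of the change of density of Lewis [15] and Tomczak-Jaegermann [29]. The fourth moment argument is as in [11].

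**Lemma 2.3** *Let $\mathcal E\subseteq\mathcal H_n(\mathbb C)$ be a real subspace of dimension $k\ge1$. There is a linear bijection $X:\mathbb R^k\to\mathcal E$ with the following properties, where expectations refer to a standard Gaussian $g$.*

*(i) $\|X(g)\|_1\le(2/k)^{1/2}|g|$ for all $g$, and $\alpha:=\mathbb E\|X\|_1\in[6^{-1/2},2^{1/2}]$.*

*(ii) For each $M\ge1$ there is an orthogonal projection $Q$ with $\tau(I-Q)\le2/M$ such that $X_M=QXQ$ satisfies*
$$\|X_M(g)\|_F^2\le\frac{Mn}{k}|g|^2,\qquad \mathbb EX_M^2\preceq M^2I.$$

**Proof.** For $D\succ0$, the operator $\mathcal L_Dz=D\circ z$ is positive definite for the inner product $\tau(xy)$. Consider the determinant of the form $\tau(x\,\mathcal L_D^{-1}y)$ in a fixed basis of $\mathcal E$. Choose $D$ to minimize it over the compact convex set $\{D\succeq I,\ \tau(D)=2\}$.

Take a basis $A_1,\dots,A_k$ of $\mathcal E$ such that $Z_i=\mathcal L_D^{-1}A_i$ satisfy $\tau(A_iZ_j)=\delta_{ij}/k$. Put
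$$X=\sum_i g_iA_i,\qquad Z=\sum_i g_iZ_i,\qquad R=\sum_i Z_i^2.$$
Then $X=D\circ Z$, $\tau(DZ^2)=|g|^2/k$ and $\tau(DR)=1$. The derivative of the logarithm of the determinant in a direction $H$ is $-k\tau(HR)$. Minimality therefore gives $\tau(D'R)\le1$ for every feasible $D'$. Taking $D'=I+nuu^*$ with $|u|=1$ yields $R\preceq I$.

(i) We have $\|X\|_1\le\|D^{1/2}\|_2\|D^{1/2}Z\|_2=(2/k)^{1/2}|g|$, which gives both upper bounds. By Wick's formula,
$$\mathbb EZ^4=R^2+\sum_iZ_iRZ_i+\sum_{i,j}Z_iZ_jZ_iZ_j.$$
The second term minus the third is $\frac12\sum_{i,j}[Z_i,Z_j][Z_i,Z_j]^*\succeq0$. Hence $\mathbb EZ^4\preceq3I$. The moments $m_q=\mathbb E\tau(D|Z|^q)$ satisfy $m_2=1$ and $m_4\le6$, and Hölder's inequality gives $m_2^3\le m_1^2m_4$. Thus $m_1\ge6^{-1/2}$. Finally, $\|X\|_1\ge\tau(X\operatorname{sgn}Z)=\tau(D|Z|)$.

(ii) Let $Q$ be the spectral projection of $D$ for $[1,M]$. Markov's inequality gives $\tau(I-Q)\le2/M$. In an eigenbasis of $D$, with eigenvalues $d_a$,
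$$\frac{n|g|^2}{k}=\sum_{a,b}\frac{2|X_{ab}|^2}{d_a+d_b}\ge\frac{\|X_M\|_F^2}{M}.$$
With $B=QDZQ$ we have $X_M=(B+B^*)/2$, so $X_M^2\preceq(BB^*+B^*B)/2$. Both $\mathbb EBB^*$ and $\mathbb EB^*B$ are at most $M^2I$, because $\|QD\|_\infty\le M$ and $R\preceq I$. $\square$

## 3 Flat Subspaces

We first construct flat subspaces of linear dimension. We then show that linear dimension cannot be exceeded below a threshold, and finally estimate the coefficient.

### 3.1 Construction from Lorentz algebras

Block-sparse recovery with long blocks approaches the uniqueness limit [28]. We use this effect in a product of Lorentz algebras and carry it into matrices by Clifford generators. Random projections are combined with such generators in a similar way in [20].

**Theorem 3.1** *Let $1\le p\le2$ and $0<\varepsilon\le1$.*

*(i) If $\mathcal V=(\mathbb L^{d+1})^N$ and $d\ge32/\varepsilon^2$, then $K_p(\mathcal V,\varepsilon)\ge\lfloor c\varepsilon^2\dim\mathcal V/\log(2/\varepsilon)\rfloor$.*

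*(ii) If $\mathcal V=\mathcal H_r(\mathbb F)$, then $K_p(\mathcal V,\varepsilon)\ge\max\{\lfloor re^{-C/\varepsilon^2}\rfloor,\ \log_2(\varepsilon^2r)\}$.*

**Proof.** It suffices to treat $p=2$ and $\mathbb F=\mathbb R$.

(i) On the unit sphere of $(\mathbb R^d)^N$, consider the 1-Lipschitz function
$$f(y)=\Big(\sum_{i=1}^N\big(|y_i|-N^{-1/2}\big)^2\Big)^{1/2}.$$
Let $g=(g_1,\dots,g_N)$ be standard Gaussian. The Poincaré inequality gives $\mathbb E|g_1|\ge\sqrt{d-1}$. So for uniform $y$ we have $\mathbb E|y_1|=\mathbb E|g_1|/\mathbb E|g|\ge\sqrt{(d-1)/(dN)}$, and
$$\mathbb Ef^2=2-2\sqrt N\,\mathbb E|y_1|\le2/d\le\varepsilon^2/16.$$
Milman's theorem gives a subspace $\mathcal F$ of dimension $\lfloor c\varepsilon^2dN/\log(2/\varepsilon)\rfloor$ on whose unit sphere $f\le\varepsilon/2$. The element $h=((0,y_1),\dots,(0,y_N))$ satisfies $\|\sqrt N|h|-e\|_2=f(y)$. This proves (i).

(ii) Let $u=\begin{pmatrix}1&0\\0&-1\end{pmatrix}$ and $v=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. The matrices
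$$\gamma_j=u^{\otimes(j-1)}\otimes v\otimes I_2^{\otimes(d-1-j)}\quad(j<d),\qquad\gamma_d=u^{\otimes(d-1)}$$
are anticommuting symmetries of order $\ell=2^{d-1}$. Hence $\gamma(y)=\sum_jy_j\gamma_j$ satisfies $|\gamma(y)|=|y|I$ for $y\in\mathbb R^d$.

Take $d=\lceil32/\varepsilon^2\rceil$ and $N=\lfloor r/\ell\rfloor$. For the first bound we may assume $r\ge e^{C/\varepsilon^2}$, so that $\ell/r\le\varepsilon^2/2$. For nonzero $y\in\mathcal F$, the $r\times r$ matrix $\operatorname{diag}(\gamma(y_1),\dots,\gamma(y_N),0)$ has
$$\omega_2^2\le\varepsilon^2/4+\ell/r<\varepsilon^2.$$
Since $N\ge r/(2\ell)$, we have $\dim\mathcal F\ge\lfloor re^{-C/\varepsilon^2}\rfloor$ when $C$ is large.

For the second bound assume $\varepsilon^2r\ge1$ and take $d=\lfloor\log_2(\varepsilon^2r)\rfloor+1$. Use the matrices $\operatorname{diag}(\gamma(y),\dots,\gamma(y),0)$ with $y\in\mathbb R^d$. The zero block has order less than $\ell\le\varepsilon^2r$, so $\omega_2<\varepsilon$. $\square$

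### 3.2 The semicircle threshold

Let $\xi$ have the semicircle density $\frac1{2\pi}\sqrt{4-x^2}$ on $[-2,2]$, and define
$$\varepsilon_p=\min_{t\ge0}\Big(\mathbb E\big|t|\xi|-1\big|^p\Big)^{1/p}.$$
Then $\varepsilon_2=(1-64/(9\pi^2))^{1/2}=0.5286\ldots$. With $\theta=\arcsin 2^{-1/3}$, the event $|\xi|>2\cos\theta$ carries half of $\mathbb E|\xi|$. Its probability is
$$\rho_*=(2\theta-\sin2\theta)/\pi=0.2763\ldots,$$
and the argument of (2) gives $\varepsilon_1=1-2\rho_*=0.4473\ldots$.

A Gaussian element of a large subspace need not have a semicircular spectrum. It does, however, nearly satisfy a scale-invariant inequality. The positivity argument below is adapted from the analysis of the matrix Dyson equation in [2]. The principle that a small covariance suppresses crossings is from [3].

**Lemma 3.2** *Let $X(g)=\sum_ig_iA_i$ with $A_i\in\mathcal H_n(\mathbb C)$. Suppose $\sum_i A_i^2\preceq\sigma^2I$ and $\|X(g)\|_F^2\le v|g|^2$ for all $g$. If $y=\operatorname{Im}z>0$, then*
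$$\big|\mathbb E\,\tau\big(X(z-X)^{-1}\big)\big|\le1+v\big(\sigma y^{-3}+3\sigma^3y^{-5}\big).$$

**Proof.** Put $G=(z-X)^{-1}$, $\bar G=\mathbb EG$ and $\eta(B)=\sum_i A_iBA_i$. The map $\eta$ preserves positivity. Its norm is at most $\sigma^2$ for $\|\cdot\|_\infty$ and, by duality, for $\|\cdot\|_1$. Since $\partial_iG=GA_iG$, Gaussian integration by parts gives
$$z\bar G-I=\mathbb E\,XG=\eta(\bar G)\bar G+\Delta,\qquad\Delta=\mathbb E\big[\eta(G-\bar G)G\big]. \tag{3}$$
The Gram matrix $(\operatorname{tr}A_iA_j)$ has norm at most $v$ and trace at most $n\sigma^2$. So the Hilbert–Schmidt norm of the linear map $\eta$ satisfies
$$\|\eta\|_{HS}^2=\sum_{i,j}(\operatorname{tr}A_iA_j)^2\le vn\sigma^2.$$
The map $(c_i)\mapsto G(\sum_ic_iA_i)G$ has norm at most $\sqrt v\,y^{-2}$. By the Poincaré inequality,
$$\mathbb E\|\eta(G-\bar G)\|_F^2\le\mathbb E\sum_i\|\eta(GA_iG)\|_F^2\le vy^{-4}\|\eta\|_{HS}^2.$$
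Therefore $\|\Delta\|_1\le\|\Delta\|_2\le v\sigma y^{-3}$.

Let $U=-\operatorname{Im}\bar G\succ0$. The matrix $z-\eta(\bar G)$ has imaginary part $W=yI+\eta(U)$, so it has an inverse $R$ with $\|R\|_\infty\le1/y$. By (3), $\bar G-R=R\Delta$, whence
$$\|\bar G-R\|_1\le v\sigma y^{-4}. \tag{4}$$
Put $U'=-\operatorname{Im}R=RWR^*$. Then $O=U'^{-1/2}RW^{1/2}$ is unitary. With $B_i=W^{-1/2}A_iU'^{1/2}$ we obtain
$$|\tau(\eta(R)R)|=\Big|\sum_i\tau(B_iOB_iO)\Big|\le\sum_i\|B_i\|_2^2=\tau\big(W^{-1}\eta(U')\big).$$
Since $\tau(W^{-1}\eta(U))\le1$, (4) bounds the last expression by $1+v\sigma^3y^{-5}$. Also by (4), $\tau(\eta(\bar G)\bar G)$ differs from $\tau(\eta(R)R)$ by at most $2v\sigma^3y^{-5}$. Taking the trace in (3) completes the proof. $\square$

Among the laws that obey the limiting inequality, the semicircle law is the flattest. The proof uses subordination, a device familiar from free probability.

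**Lemma 3.3** *Let $\mu$ be a symmetric probability measure on $\mathbb R$ with finite first moment. Suppose $\big|\int\frac{x}{z-x}\,d\mu(x)\big|\le1$ whenever $\operatorname{Im}z>0$. Then $\int\big|t|x|-1\big|^pd\mu\ge\varepsilon_p^p$ for all $t>0$.*

**Proof.** The case $\mu=\delta_0$ is clear. Otherwise put
$$m(w)=\int\frac{x^2}{x^2+w}\,d\mu(x),\qquad w\in\Omega=\mathbb C\setminus(-\infty,0].$$
By symmetry, the integral in the hypothesis equals $-m(-z^2)$. Since $m$ is not constant, $|m|<1$ on $\Omega$. Moreover, $m>0$ on $(0,\infty)$, and $\operatorname{Im}m<0$ on the upper half-plane. It follows that
$$b=m+1/m-2$$
is holomorphic on $\Omega$, is positive on $(0,\infty)$, and preserves the upper half-plane. That is, $b$ is a complete Bernstein function.

We use two properties of such functions [24, Theorems 6.2 and 7.3]. First, $b(w)/w$ is nonincreasing on $(0,\infty)$. Second, for $a>0$, the function $1/(a+b(w))$ has the form $c_1+c_2/w+\int_{(0,\infty)}(w+u)^{-1}d\nu(u)$ with $c_1,c_2\ge0$ and $\nu\ge0$. Here $c_1=c_2=0$, because the function is bounded on $(0,\infty)$ and vanishes at infinity. Thus for each $\xi\ne0$,
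$$\frac{\xi^2}{\xi^2+b(w)}=\int\frac{x^2}{x^2+w}\,d\nu_\xi(x) \tag{5}$$
for a measure $\nu_\xi$ on $(0,\infty)$. Letting $w\downarrow0$ shows that its mass is at most one. Add an atom at zero to make it a probability measure.

For $w>0$, the Stieltjes transform of the semicircle law gives
$$\mathbb E\frac{\xi^2}{\xi^2+b}=1-\frac{\sqrt{b^2+4b}-b}{2}=m.$$
By uniqueness of Stieltjes transforms, the mixture $\mathbb E\nu_\xi$ is the law of $|x|$ under $\mu$.

Let $\varphi(\xi)$ be the mean of $\nu_\xi$. Integrating (5) against $\pi^{-1}w^{-1/2}dw$ and substituting $w=\xi^2u$, we get
$$\frac{\varphi(\xi)}{|\xi|}=\frac1\pi\int_0^\infty\frac{u^{-1/2}\,du}{1+b(\xi^2u)/\xi^2}.$$
This is nondecreasing in $|\xi|$. Choose $\lambda$ with $\mathbb E\varphi(\xi)=\lambda\mathbb E|\xi|$. Then there is $\xi_0\in[0,2]$ such that $\varphi(\xi)-\lambda|\xi|$ is nonpositive for $|\xi|<\xi_0$ and nonnegative for $|\xi|>\xi_0$. For the convex function $\Psi(x)=|tx-1|^p$, with right derivative $\Psi'$,
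$$\Psi(\varphi)-\Psi(\lambda|\xi|)\ge\Psi'(\lambda|\xi|)(\varphi-\lambda|\xi|)\ge\Psi'(\lambda\xi_0)(\varphi-\lambda|\xi|).$$
The last term has mean zero. Together with Jensen's inequality this gives
$$\int\Psi(|x|)\,d\mu\ge\mathbb E\Psi(\varphi(\xi))\ge\mathbb E\Psi(\lambda|\xi|)\ge\varepsilon_p^p.\qquad\square$$

**Theorem 3.4** *Fix $p\in[1,2]$ and $\varepsilon\in(0,1]$. As $r\to\infty$,*
$$K_p(\mathcal H_r(\mathbb F),\varepsilon)=\begin{cases}\Theta(r),&\varepsilon<\varepsilon_p,\\ \Theta(r^2),&\varepsilon>\varepsilon_p,\end{cases}$$
*with constants depending on $p$ and $\varepsilon$. The upper bound for $\varepsilon<\varepsilon_p$ holds uniformly over all algebras of matrix type and rank $r$.*

**Proof.** Let $\varepsilon>\varepsilon_p$, and let $t$ attain the minimum defining $\varepsilon_p$. The function $h\mapsto\|t|h|-I\|_p$ is bounded and $t$-Lipschitz on the sphere $\|h\|_2=1$ of $\mathcal H_r(\mathbb R)$. By Wigner's theorem, the spectral distribution of a uniform point converges in probability to the law of $\xi$. All these laws have second moment one, so the mean of the function tends to $\varepsilon_p$. Milman's theorem now gives a flat subspace of dimension of order $r^2$.

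Let $\varepsilon<\varepsilon_p$. The lower bound is Theorem 3.1. If the upper bound fails, there is a sequence of $(p,\varepsilon)$-flat subspaces of $\mathcal H_n(\mathbb C)$ whose dimensions $k$ satisfy $k/n\to\infty$. Apply Lemma 2.3 to each. The expected spectral distributions of $X$ are symmetric and have first absolute moment at most $\sqrt2$. Along a subsequence they converge weakly to a symmetric law $\mu$ with finite first moment.

Fix $z$ with $y=\operatorname{Im}z>0$, and fix $M$. The matrix $X-X_M$ has rank at most $4n/M$, and so does the difference of the two resolvents. Hence replacing $X$ by $X_M$ changes
$$\tau(X(z-X)^{-1})=z\,\tau((z-X)^{-1})-1$$
by at most $8|z|/(My)$. Lemma 3.2 applies to $X_M$ with $\sigma=M$ and $v=Mn/k\to0$. Passing to the limit and then letting $M\to\infty$, we see that $\mu$ satisfies the hypothesis of Lemma 3.3.

For a Lipschitz function $f$, the variance of $\tau(f(X))$ is $O(1/k)$. This follows from Lemma 2.3(i) and the Lidskii–Mirsky and Poincaré inequalities. We can therefore select realizations $h$ of $X$ whose spectral distributions converge to $\mu$ and which satisfy $1/3\le\|h\|_1\le2$. By flatness, there is $t>0$ with $\|t|h|-I\|_p<\varepsilon$. Then $|t\|h\|_1-1|<\varepsilon$, so along a further subsequence $t\to t_0\in(0,\infty)$. Lower semicontinuity under weak convergence gives
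$$\int\big|t_0|x|-1\big|^pd\mu\le\varepsilon^p<\varepsilon_p^p,$$
contrary to Lemma 3.3. $\square$

### 3.3 Almost anticommuting symmetries

The next theorem is the central step. We use $2L$ samples of a random symmetry to store $L$ signs, as in a random access code [18]. This moves the remaining samples into a corner of exponentially small trace. A crossing estimate in that corner then bounds the covariance from below.

We will use an inequality that underlies Sen's noncommutative union bound [25]. If $\Pi_1,\dots,\Pi_j$ are orthogonal projections in a Hilbert space, then
$$\|\Pi_j\cdots\Pi_1x-x\|^2\le\sum_{i=1}^j\|x-\Pi_ix\|^2. \tag{6}$$
It follows by induction from the orthogonal decomposition $\Pi y-x=\Pi(y-x)-(x-\Pi x)$.

**Theorem 3.5** *Let $(S,Y)$ be a random pair in $\mathcal H_n(\mathbb C)$ with $S^2=I$, $\|Y\|_\infty\le1$ and $\mathbb E\|Y-S\|_1\le1/8$. Let $S'$ be an independent copy of $S$. Suppose that*
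$$\mathbb E\|SS'+S'S\|_2^2\le\delta,\qquad \mathbb E(\operatorname{tr}YB)^2\le v\|B\|_F^2\quad\text{for all }B\in\mathcal H_n(\mathbb C).$$
*If $L\ge1$ is an integer and $L\delta\le10^{-7}$, then $v\ge\frac12e^{L/8}$.*

**Proof.** Put $\beta=(2L\delta)^{1/2}$. Take copies $S_1,T_1,\dots,S_L,T_L$ of $S$, uniform signs $\sigma_1,\dots,\sigma_L$, and two copies $(S,Y)$, $(S',Y')$ of the pair, all independent. Define
$$K_{l,1}=\tfrac12(S_l+i\sigma_lT_l),\qquad K_{l,0}=K_{l,1}S_l,\qquad Z_l=\tfrac i2(T_lS_l-S_lT_l).$$
Each $Z_l$ is a Hermitian contraction, and $S_lZ_lS_l=-Z_l$. Multiplying out gives
$$\sum_{j=0}^1K_{l,j}^*K_{l,j}=I,\qquad\sum_{j=0}^1K_{l,j}K_{l,j}^*=I+\sigma_lZ_l. \tag{7}$$
For a symmetry $U$, the maps $\Pi_U^\pm B=(B\pm UBU)/2$ are orthogonal projections for $\|\cdot\|_2$. Averaging over the sign $\sigma_l$, we find
$$\mathbb E_{\sigma_l}\big(K_{l,0}BK_{l,0}^*\pm K_{l,1}BK_{l,1}^*\big)=\Pi_{T_l}^\pm\Pi_{S_l}^\pm B. \tag{8}$$

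For $a\in\{0,1\}^L$ let $K_a=K_{L,a_L}\cdots K_{1,a_1}$. By (7), the map $Wx=\sum_aK_ax\otimes e_a$ is an isometry from $\mathbb C^n$ to $\mathbb C^n\otimes\mathbb C^{2^L}$. For maps $B$ defined on $\mathbb C^n$ we keep the notation $\|B\|_2^2=\tau(B^*B)$. Let $\Gamma e_a=(-1)^{a_1+\dots+a_L}e_a$, and write $\hat S=S\otimes\Gamma$ and $\hat S'=S'\otimes\Gamma$.

*Step 1: $W$ nearly intertwines $S$ and $\hat S$.* Let $\Pi^-=\Pi^-_{T_L}\Pi^-_{S_L}\cdots\Pi^-_{T_1}\Pi^-_{S_1}$. By (8),
$$\mathbb E\|\hat SW-WS\|_2^2=2\,\mathbb E\,\tau\big((S-\Pi^-S)S\big).$$
Since $\|S-\Pi_U^-S\|_2=\frac12\|SU+US\|_2$, (6) and the Cauchy–Schwarz inequality yield
$$\mathbb E\|\hat SW-WS\|_2^2\le2(2L\delta/4)^{1/2}=\beta. \tag{9}$$

*Step 2: the range of $W$ nearly lies in a small corner.* Let
$$\varrho=\sum_aK_aK_a^*,\qquad H=\sum_l\sigma_lZ_l,$$
and let $P$ be the spectral projection of $H$ for $[L/2,\infty)$. The Golden–Thompson argument of [1], applied conditionally on the $Z_l$, gives $\mathbb E\tau(e^{H/2})\le\cosh(1/2)^L\le e^{L/8}$. Therefore
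$$\mathbb E\tau(P)\le e^{-L/8}. \tag{10}$$
By (7) and (8), averaging over all the signs gives
$$\mathbb E_\sigma(\sigma_l\varrho)=\Pi^+_{T_L}\Pi^+_{S_L}\cdots\Pi^+_{T_{l+1}}\Pi^+_{S_{l+1}}Z_l.$$
The parallelogram law gives $\mathbb E\|Z_l\|_2^2\ge1-\delta/4$. For $U=S_j$ or $U=T_j$ with $j>l$, the identity
$$[T_lS_l,U]=T_l(S_lU+US_l)-(T_lU+UT_l)S_l$$
and its counterpart with $S_l,T_l$ exchanged give $\mathbb E\|Z_l-\Pi_U^+Z_l\|_2^2\le\delta$. Using (6) again,
$$\mathbb E\,\sigma_l\tau(\varrho Z_l)\ge1-\delta/4-\beta\ge1-2\beta.$$
Now $\tau(\varrho)=1$ and $I-P\preceq2(I-H/L)$. Writing $\tilde P=P\otimes I$, we obtain
$$\mathbb E\|\tilde PW-W\|_2^2=\mathbb E\tau(\varrho(I-P))\le4\beta. \tag{11}$$

*Step 3: a crossing through the corner is large.* Consider the contraction
$$R=W^*\tilde P\hat S\tilde P\hat S'\tilde PW=\sum_aK_a^*(PSP)(PS'P)K_a,$$
and put $q=\tau(YY'R)$. Move the right-hand factor $W$ to the left through the five middle factors, using (11) three times and (9) twice. Multiplication by a contraction does not increase $\|\cdot\|_2$, so
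$$\mathbb E\|R-SS'\|_2\le8\sqrt\beta.$$
Also $\tau(SS'SS')=-1+\frac12\|SS'+S'S\|_2^2$ and $\mathbb E\|YY'-SS'\|_1\le1/4$. Hence
$$|\mathbb Eq|\ge1-\delta/2-8\sqrt\beta-1/4\ge1/2. \tag{12}$$

*Step 4: the crossing is at most $v\tau(P)$.* Condition on all $S_l,T_l,\sigma_l$, and let $\mathbb E_0$ denote the remaining expectation. Put
$$N=\mathbb E_0[Y\otimes PSP],\qquad J=\sum_aK_a^*\otimes K_a.$$
Let $F$ exchange the two factors of $\mathbb C^n\otimes\mathbb C^n$. Since $\operatorname{tr}((A\otimes B)F)=\operatorname{tr}AB$, independence gives
$$n\,\mathbb E_0q=\operatorname{tr}(N^2JF).$$
For unit vectors $x,y$,
$$|\langle x,Jy\rangle|\le\sum_a|(K_a\otimes I)x|\,|(I\otimes K_a)y|\le1,$$
because $\sum_aK_a^*K_a=I$. As $N$ is Hermitian, $n|\mathbb E_0q|\le\|N\|_F^2$.

By duality and the Cauchy–Schwarz inequality, the hypothesis on $Y$ implies $\|\mathbb E_0[\zeta Y]\|_F^2\le v\,\mathbb E_0\zeta^2$ for every real random variable $\zeta$. Apply this to the coordinates of $PSP$ in a Frobenius-orthonormal basis of $\mathcal H_n(\mathbb C)$, and sum. We get
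$$\|N\|_F^2\le v\,\mathbb E_0\|PSP\|_F^2\le v\operatorname{tr}P.$$
Together with (10) and (12), this gives $1/2\le ve^{-L/8}$. $\square$

**Corollary 3.6** *Let $k\ge2$ and $0<\varepsilon\le1$. If $S_1,\dots,S_k\in\mathcal H_n(\mathbb C)$ are symmetries and the average of $\|S_iS_j+S_jS_i\|_2^2$ over $i\ne j$ is at most $\varepsilon^2$, then*
$$\log(2n)\ge c\min\{k,\varepsilon^{-2}\}.$$
*This is optimal up to the value of $c$.*

**Proof.** Let $Y=S$ be uniform among the $S_i$, and take $v=n$ and $\delta=\varepsilon^2+4/k$. If $\delta>10^{-7}$, the claim is trivial for small $c$. Otherwise apply Theorem 3.5 with $L=\lfloor10^{-7}/\delta\rfloor$. For optimality, repeat $d=\min\{k,\lceil4/\varepsilon^2\rceil\}$ of the generators $\gamma_j$ as evenly as possible, with $n=2^{d-1}$. $\square$

### 3.4 The approximate Hurwitz–Radon theorem

We can now prove the main result.

**Theorem 3.7** *Let $1\le p\le2$ and $0<\varepsilon\le2/5$. For $\mathcal V=\mathcal H_r(\mathbb F)$,*
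$$\max\{\lfloor re^{-C/\varepsilon^2}\rfloor,\ \log_2(\varepsilon^2r)\}\ \le\ K_p(\mathcal V,\varepsilon)\ \le\ Cre^{-c/\varepsilon^p}+C\log(2r).$$
*The upper bound holds for every algebra of matrix type and rank $r$.*

**Proof.** The lower bound is Theorem 3.1. Since $2/5<\varepsilon_1$, Theorem 3.4 gives $K_p(\mathcal V,\varepsilon)\le K_1(\mathcal V,2/5)\le Cr$. We may therefore assume that $\varepsilon$ is below a small absolute constant.

Let $\mathcal E\subseteq\mathcal H_n(\mathbb C)$, with $n=2r$, be $(p,\varepsilon)$-flat of dimension $k$. We may also assume that $k$ exceeds a large absolute constant. For nonzero $h\in\mathcal E$ there is $a>0$ with $\|h-a\operatorname{sgn}h\|_p<\varepsilon a$. Then $|\,\|h\|_1-a|<\varepsilon a$ and $a<2\|h\|_1$, so
$$\big\|h-\|h\|_1\operatorname{sgn}h\big\|_p\le4\varepsilon\|h\|_1. \tag{13}$$
Take $X$ and $\alpha$ from Lemma 2.3, and put $S=\operatorname{sgn}X$. We have $\mathbb E\|X\|_1^2\le2$ and, by the Poincaré inequality, $\operatorname{Var}\|X\|_1\le2/k$. We verify the hypotheses of Theorem 3.5 in two steps.

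*Step 1: anticommutation.* Let $X'$ be an independent copy of $X$. Then $X''=(X+X')/\sqrt2$ has the same law as $X$. Denote the signs of $X,X',X''$ by $S,S',S''$, and their norms $\|\cdot\|_1$ by $a,a',a''$. Put
$$B=aS+a'S'-\sqrt2a''S'',\qquad b=a+a'+\sqrt2a''.$$
By (13), $\|B\|_p\le4\varepsilon b$, while $\|B\|_\infty\le b$. Thus $\|B\|_2^2\le(4\varepsilon)^pb^2$. Replacing $a,a',a''$ by their common mean $\alpha\ge6^{-1/2}$ gives
$$\mathbb E\|S+S'-\sqrt2S''\|_2^2\le C(\varepsilon^p+1/k).$$
Now $SS'+S'S=(S+S')^2-(\sqrt2S'')^2$, and both matrices being squared have operator norm at most 2. It follows that
$$\mathbb E\|SS'+S'S\|_2^2\le\delta:=C(\varepsilon^p+1/k).$$

*Step 2: covariance.* Take $M=64$ in Lemma 2.3(ii). Put
$$\chi(t)=\max\{-1,\min\{t,1\}\},\qquad T=QXQ/\alpha,\qquad Y=\chi(T).$$
The matrix $Y$ is odd in $g$, and is Lipschitz in $\|\cdot\|_F$ with squared constant at most $384n/k$. By the Poincaré inequality, the covariance hypothesis holds with $v=384n/k$.

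For any Hermitian contraction $U$ we have $\|T-\chi(T)\|_1\le\|T-U\|_1$. To see this, pair $T-U$ with $\operatorname{sgn}(T)\mathbf 1_{\{|T|>1\}}$. Taking $U=QSQ$ gives
$$\|Y-S\|_1\le2\|T-QSQ\|_1+\|QSQ-S\|_1\le2\|X/\alpha-S\|_1+4/M.$$
By (13), $\mathbb E\|X/\alpha-S\|_1\le4\varepsilon+(12/k)^{1/2}$. Hence $\mathbb E\|Y-S\|_1\le1/8$ for small $\varepsilon$ and large $k$.

Theorem 3.5 with $L=\lfloor10^{-7}/\delta\rfloor\ge1$ now yields
$$\frac nk\ge c\exp\Big(\frac{c}{\varepsilon^p+1/k}\Big).$$
If $1/k\le\varepsilon^p$, then $k\le Cne^{-c/\varepsilon^p}$. Otherwise $e^{ck}\le Cn$, so $k\le C\log n$. $\square$

The theorem also holds for spaces of arbitrary real or complex square matrices, with orthogonal or unitary matrices in place of symmetries. For the upper bound, replace $B$ by $\begin{pmatrix}0&B^*\\B&0\end{pmatrix}$.

The same device applies to Hurwitz's problem on sums of squares. A real formula of size $[d,\ell,n]$ is a bilinear map $B:\mathbb R^d\times\mathbb R^\ell\to\mathbb R^n$ with $|B(x,y)|=|x||y|$. Necessarily $d,\ell\le n$.

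**Corollary 3.8** *If a real formula of size $[d,\ell,n]$ exists and $d\ge C\log(2n)$, then*
$$n-\ell\ \ge\ \frac{cn}{\log(2n/d)}.$$

**Proof.** We may assume $(n-\ell)/n<2/5$. The symmetric matrix of order $n+\ell$ built from $B(x,\cdot)$ has $2\ell$ eigenvalues $\pm|x|$ and $n-\ell$ zero eigenvalues. These matrices therefore form a $d$-dimensional $(1,\varepsilon)$-flat subspace whenever $(n-\ell)/n<\varepsilon\le2/5$. For $C$ large, the logarithmic term in Theorem 3.7 is at most $d/2$. Hence $e^{c/\varepsilon}\le Cn/d$. Let $\varepsilon$ decrease to $(n-\ell)/n$. $\square$

Obstructions that use only the nonsingularity of $B$, such as the Hopf–Stiefel condition [26], cannot give more than $n-\ell\ge d-1$, since multiplication of polynomials is nonsingular. Corollary 3.8 exceeds this by an unbounded factor when $C\log(2n)\le d=o(n)$. For integer coefficients, lower bounds by a different method appear in [12].

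## 4 Exact and Stable Recovery

We return to problem (1). Let $m(\mathcal V,s)$ be the least $m$ for which an s-good map $\mathcal V\to\mathbb R^m$ exists, and let
$$\kappa(\mathcal V,s)=\dim\mathcal V-m(\mathcal V,s)$$
be the optimal saving. For $1\le s<r/2$, Proposition 2.2 says that $\kappa(\mathcal V,s)=K_1(\mathcal V,1-2s/r)$.

**Theorem 4.1** *Let $\mathcal V=\mathcal H_r(\mathbb F)$.*

*(i) Fix $\rho$ and let $s=\lfloor\rho r\rfloor$. As $r\to\infty$, $\kappa(\mathcal V,s)=\Theta(r^2)$ if $0<\rho<\rho_*$, and $\kappa(\mathcal V,s)=\Theta(r)$ if $\rho_*<\rho<1/2$.*

*(ii) If $3r/10\le s<r/2$ and $\varepsilon=1-2s/r$, then*
$$\lfloor re^{-C/\varepsilon^2}\rfloor\le\kappa(\mathcal V,s)\le Cre^{-c/\varepsilon}+C\log(2r).$$

**Proof.** Part (i) follows from Theorem 3.4, the identity $\varepsilon_1=1-2\rho_*$, and the monotonicity of $K_1$ in $\varepsilon$. Part (ii) is Theorem 3.7 with $p=1$. $\square$

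For comparison, the elements of rank at most $2s$ have codimension $\binom{r-2s+1}{2}$ in $\mathcal H_r(\mathbb R)$, and a generic subspace of that dimension meets them only at zero. Rank minimization thus saves order $r^2$ measurements for every fixed $\rho<1/2$. Above $\rho_*$, the saving of the convex relaxation is smaller by a factor of order $r$, even for the best design.

The designs of Section 3.1 also give stable recovery. Let $w^s$ retain the $s$ terms of largest absolute eigenvalue in the spectral decomposition of $w$.

**Theorem 4.2** *Let $1\le s<r/2$ and $\varepsilon=1-2s/r$. Suppose that either*

*(a) $\mathcal V=\mathcal H_r(\mathbb F)$ and $k=\lfloor re^{-C/\varepsilon^2}\rfloor$, or*

*(b) $\mathcal V=(\mathbb L^{d+1})^N$, $d\ge128/\varepsilon^2$ and $k=\lfloor c\varepsilon^2\dim\mathcal V/\log(2/\varepsilon)\rfloor$.*

*Then there is a map $\mathcal A$ with $\dim\mathcal V-k$ measurements such that, for every $w\in\mathcal V$, each solution $x$ of (1) with $b=\mathcal Aw$ satisfies*
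$$\|x-w\|_*\le\frac6\varepsilon\|w-w^s\|_*.$$

**Proof.** By Theorem 3.1, we can choose $\mathcal A$ with a $(1,\varepsilon/2)$-flat null space of dimension $k$. Suppose $h=w-x\ne0$, with absolute eigenvalues $a_1\ge\dots\ge a_r$. There is $a>0$ with $\sum_i|a_i-a|<\varepsilon ra/2$. Then $\|h\|_*\le3ra/2$, and (2) gives
$$\sum_{i>s}a_i-\sum_{i\le s}a_i\ge\frac{\varepsilon ra}2\ge\frac\varepsilon3\|h\|_*.$$
We finish as in [14, Theorem 4.3]. Both algebras embed in Hermitian matrices with their spectral distributions preserved; in case (b), apply $(t,y)\mapsto tI+\gamma(y)$ to each factor. The Lidskii–Mirsky inequality therefore gives
$$\|w\|_*\ge\|w-h\|_*\ge\|w^s\|_*-\sum_{i\le s}a_i+\sum_{i>s}a_i-\|w-w^s\|_*.$$
Since $\|w\|_*=\|w^s\|_*+\|w-w^s\|_*$, the two displays imply the assertion. $\square$

Fix a small $\varepsilon$ and let $r\to\infty$. By Theorem 3.7, the fraction of measurements saved in any algebra of matrix type is at most $Ce^{-c/\varepsilon}+o(1)$. Products of large Lorentz algebras save a fraction polynomial in $\varepsilon$.

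## 5 Concluding remarks

We identified s-goodness with an approximate Hurwitz–Radon condition and estimated the largest subspaces that satisfy it. For Hermitian matrices this determines the order of the optimal saving at every fixed ratio $s/r\in(0,1/2)$ other than $\rho_*$. For small Frobenius errors it also determines the order of the exponent in the coefficient.

Two questions remain open. The first is the order of $K_p$ at the critical value $\varepsilon_p$. The second is the exponent for $p=1$, which our bounds place between $1/\varepsilon$ and $1/\varepsilon^2$. The loss in our upper bound occurs in Step 1 of the proof of Theorem 3.7, where a nuclear norm error is converted into a Frobenius norm error. An upper bound with exponent $1/\varepsilon^2$ would replace the logarithm in the denominator of Corollary 3.8 by its square root.
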